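\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent{\bf Proof:}}{\hfill$\square$\par\medskip}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sx}{\sigma_{\rm x}}
\newcommand{\sy}{\sigma_{\rm y}}
\newcommand{\sz}{\sigma_{\rm z}}

\begin{document}
\title{The Optimal Trade-off between Pulse Duration and Qubit Number\\ in Pulse-Based Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pulse-based quantum neural networks with full control are universal approximators, by a theorem of Tao, Hu and Wu. That theorem does not say how long the pulses must be, or what is gained by adding qubits. We answer both questions up to constant factors for targets of Gevrey order $\gamma\ge1$, where $\gamma=1$ means analytic. Suppose that $m$ variables are encoded by distinct Pauli strings on $n$ qubits, and that the target stays strictly inside the spectral range of the observable. The worst-case pulse duration for uniform error $\epsilon$ then has order
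\[
L^{\gamma}+4^{-n}L^{1+m(\gamma-1)},\qquad L=\log(1/\epsilon),
\]
with constants independent of $n$ and $\epsilon$. Thus each added qubit divides the duration by about four, until a floor is reached. Analytic functions of any number of variables are approximated exponentially fast on a register of fixed size, whereas gate-based models on that register may need of order $L^m$ layers. The upper bound extends to all linearly independent encodings. As in the original theorem, the control amplitudes are unrestricted.
\end{abstract}

\section{Introduction}
A quantum machine learning model has to produce its output before the device decoheres. Pulse-based quantum neural networks (QNNs) address this constraint by training the control fields directly while the data Hamiltonian acts continuously. They are the continuous-time form of data re-uploading circuits~\cite{reupload}, and their two basic resources are the pulse duration and the number of qubits.

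Tao, Hu and Wu~\cite{THW} related the expressivity of these models to ensemble control~\cite{LK,ZL,BCR}. Their main theorem gives universal approximation when the control Hamiltonians generate $su(d)$. Their simulations suggest that longer pulses help, that extra qubits help with diminishing returns, and that pulses are faster than gates. The theorem itself gives no rate. Later papers~\cite{TW,TWW} study qualitative conditions for expressivity under dynamical symmetry.

More is known about the cost of gate-based models. Single-qubit circuits in one variable are described by Fourier series~\cite{Yu22}. Error bounds for smooth multivariate targets were proved in~\cite{Yu24}, and parameter counts that are optimal up to a logarithm are reported in~\cite{Senge}. Liu and Pira~\cite{LP} replace a tunable encoding gate by $O(\log^\sigma(1/\epsilon))$ fixed ones, for any $\sigma>1$. Closest to our question, Jing \emph{et al.}~\cite{Jing} realize normalized trigonometric polynomials of degree $N$ in each of $m$ variables with the optimal number of queries, on about $(m-1)\log_2N$ qubits; see also Low~\cite{Low}. To our knowledge, these works do not determine the evolution time needed on a register of prescribed size.

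In this paper we prove matching upper and lower bounds for that time, jointly in the accuracy and the size of the register. Two mechanisms lie behind the upper bound. First, a path of length $O(L)$ in frequency space can visit a product of Cantor sets, from which a whole cube of side proportional to $L$ can be interpolated. Second, each of the roughly $d^2$ transitions of a $d$-level system can follow a different translate of the path at the same time, and all of them feed the same scalar output.

Several ingredients are borrowed. Viewing a weak pulse as a path in frequency space is standard in magnetic resonance~\cite{Pauly}. Our use of Cantor sets was suggested by the existence of non-pluripolar curves~\cite{DF}. Repeated correction with group commutators is the Solovay--Kitaev idea~\cite{DN}, which Rossi~\cite{Rossi} adapted to quantum signal processing, and we run it in shrinking norms as in Moser's iteration~\cite{Moser}. The splitting of frequencies between two labels resembles the Paterson--Stockmeyer method~\cite{PS}. The lower bounds use metric entropy~\cite{KT}.

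Section~\ref{s:model} describes the model and reduces pulse design to circuit design. Section~\ref{s:main} states the two theorems and prepares the common tools. Section~\ref{s:proofs} treats analytic targets, the effect of the number of qubits, and the lower bounds. Section~\ref{s:end} concludes.

\section{From pulse-based models to short circuits}\label{s:model}
Following~\cite{THW}, consider a $d$-level system
\begin{equation}\label{model}
\ket{\dot\psi(t;x)}=-i\Big[\sum_{j=1}^m x_jD_j+\sum_{k=1}^p\theta_k(t)H_k\Big]\ket{\psi(t;x)}
\end{equation}
with a fixed pure initial state and output $f(x;\Theta)=\bra{\psi(T;x)}M\ket{\psi(T;x)}$. The input ranges over a compact set $\X\subset\R^m$. The pulse $\Theta=(\theta_1,\dots,\theta_p)$ is real and piecewise constant, with no bound on its amplitude or on the number of sub-pulses.

After removing a global phase and choosing the unit of time, we take the $D_j$ traceless with operator norm $\|D_j\|\le1$. We normalize the extreme eigenvalues of $M$ to $\pm1$. For a target $f$, let $T(f,\epsilon)$ be the infimum of the durations of pulses with $\sup_\X|f(x;\Theta)-f(x)|\le\epsilon$.

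The upper bounds assume that
\begin{equation}\label{hyp}
\{iH_1,\dots,iH_p\}_{LA}=su(d),\qquad D_1,\dots,D_m\text{ are linearly independent.}
\end{equation}
The first condition is the hypothesis of \cite[Theorem~2]{THW}. The second is not stated there, but it is needed whenever $\X$ has interior points: if $\sum_jv_jD_j=0$, every output is constant in the direction $v$.

By a \emph{circuit} we mean a finite product of constant gates in $SU(d)$ and encoding gates $e^{ix_jA}$, with $A$ traceless Hermitian. Its \emph{length} is the sum of the norms $\|A\|$. Lengths add under multiplication and are unchanged by inversion or by constant conjugation. Translating the input preserves length, and rescaling it multiplies length by a constant. A qubit circuit can be run in any two-dimensional subspace with the same length.

The first lemma is an instance of Hamiltonian simulation by averaging~\cite{WRJB}.

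\begin{lemma}\label{l:sim}
Under \eqref{hyp} there is $\kappa\ge1$, depending only on the $D_j$, such that every circuit of length $\Lambda$ is a uniform limit on $\X$ of propagators of \eqref{model} of duration at most $\kappa\Lambda+1$. If $d=2^n$ and the $D_j$ are distinct non-identity Pauli strings, one can take $\kappa=1$.
\end{lemma}

\begin{pf}
Let $\mathcal C$ be the convex hull of the tuples $(gD_1g^\dagger,\dots,gD_mg^\dagger)$, $g\in SU(d)$, in the space of traceless Hermitian tuples. Suppose that a linear functional $\sum_j\operatorname{tr}(B_jgD_jg^\dagger)$, with $B_j$ traceless Hermitian, is nonnegative for all $g$. Its Haar average is zero, so it vanishes identically. Schur orthogonality for the adjoint representation gives $\sum_jB_j\otimes D_j=0$, and hence all $B_j=0$. So $0$ is an interior point of $\mathcal C$. Choose $\kappa\ge1$ such that $\kappa\mathcal C$ contains every tuple $(0,\dots,A,\dots,0)$ with $\|A\|\le1$.

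For Pauli strings, averaging over conjugation by the strings that commute with $D_j$ fixes $D_j$ and annihilates the other encodings. Since $d$ is even, the vertices of $\{a\in[-1,1]^d:\sum a_l=0\}$ are the balanced sign vectors. Thus every traceless Hermitian $A$ with $\|A\|\le1$ is a convex combination of conjugates of $D_j$, and $\kappa=1$ works.

Products of the gates $e^{-itH_k}$, $t\in\R$, are dense in $SU(d)$. Strong short pulses therefore approximate every constant gate uniformly on $\X$, in arbitrarily short time. Interleaving such gates with free evolution, Trotter's formula approximates $e^{ix_jA}$ with free evolution time at most $\kappa\|A\|$.
\end{pf}

We also use the following known fact. It combines the Fej\'er--Riesz theorem with Haah's factorization of $SU(2)$-valued Laurent polynomials \cite[Theorem~2]{Haah}. Throughout, $h^*(z)=\overline{h(\bar z)}$, and $h$ is called \emph{real} if $h^*=h$.

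\begin{lemma}\label{l:qsp}
Let $\omega>0$, and let $\beta$ be a real Laurent polynomial of degree at most $K$ in $e^{i\omega x}$ with $|\beta|\le1$ on $\R$. There is a polynomial $\alpha$ of degree at most $2K$ in $e^{i\omega x}$ such that $\alpha\alpha^*+\beta^2=1$ and
$\left(\begin{smallmatrix}\alpha&i\beta\\ i\beta&\alpha^*\end{smallmatrix}\right)$
is a qubit circuit of length at most $2\omega K$. If $|\beta|<1$ on $\R$, the polynomial $\alpha$ can be chosen with positive constant term and no zeros in the closed unit disc.
\end{lemma}

\section{Pulse duration and the expressivity of pulse-based models}\label{s:main}
A smooth function has \emph{Gevrey order} $\gamma\ge1$ if locally $|\partial^af|\le C^{|a|+1}(a!)^\gamma$ for all multi-indices $a$. Order one means real analytic. Put
\[
L=\log(1/\epsilon),\qquad s=1+m(\gamma-1),\qquad Q=[-1,1]^m.
\]

\begin{theorem}\label{t:up}
Let $f$ be real and of Gevrey order $\gamma\ge1$ near the compact set $\X\subset\R^m$, with $|f|<1$ on $\X$. There is a constant $C$, depending only on $f$, $\X$ and $\gamma$, such that every model satisfying \eqref{hyp} has
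\begin{equation}\label{upper}
T(f,\epsilon)\le C\kappa\Big(L^\gamma+\frac{L^{s}}{d^2}\Big)\qquad\text{for all }L\ge1.
\end{equation}
\end{theorem}

For comparison, a \emph{gate-based model} with $N$ layers alternates arbitrary constant unitaries with $N$ encoding gates $\exp(-i\sum_jx_jA_{lj})$, $1\le l\le N$. The Hermitian matrices $A_{lj}$ may all be trained.

\begin{theorem}\label{t:low}
Let $\X=Q$ and $\gamma\ge1$. There are a real function $f$ of Gevrey order $\gamma$ on $\R^m$ with $|f|\le1/2$, and constants $c,\epsilon_0>0$, such that the following hold for all $\epsilon<\epsilon_0$, all $d$, all initial states and all observables with $\|M\|\le1$.

(a) Every model \eqref{model} with $\|D_j\|\le1$ has $T(f,\epsilon)\ge c\,(L^\gamma+L^s/d^2)$.

(b) Every gate-based model with $\|A_{lj}\|\le1/\epsilon$ that approximates $f$ uniformly within $\epsilon$ has at least $cL^{m\gamma}/d^2$ layers.
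\end{theorem}

For Pauli encodings $\kappa=1$ and $d^2=4^n$, so the two theorems give the order stated in the abstract. The gain from extra qubits ends when $4^n$ reaches $L^{(m-1)(\gamma-1)}$. For any other fixed model satisfying \eqref{hyp}, the worst-case duration has order $L^s$.

\begin{remark}\rm
Polynomials with $|f|<1$ on $\X$ are dense among the continuous maps $\X\to[-1,1]$. Hence Theorem~\ref{t:up} contains the universal approximation theorem of~\cite{THW}. The strict inequality is needed for the rate, as Remark~\ref{r:motzkin} shows.
\end{remark}

As an example, take the bivariate single-qubit Hamiltonian $x_1\sx+x_2\sy+\theta_1(t)\sx+\theta_2(t)\sz$ simulated in~\cite{THW}. It approximates every analytic target with $|f|<1$ in time $O(L)$. For some such target, single-qubit gate-based models need at least of order $L^2$ layers. For general $m$ and $\gamma$ at fixed $d$, the ratio between the two bounds has order $L^{m-1}$.

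We now prepare two tools. From here on, constants $C$ and the meaning of ``large'' may depend on $m$, $\gamma$, $\X$ and the target, but never on the model or on $\epsilon$. For $k\in\R^m$, $|k|$ is the maximum norm.

\begin{lemma}\label{l:cantor}
There is $\mu=\mu(m)\in(0,1/(32m)]$ with the following property. For large $\lambda$ and $\ell=\mu\lambda$, there is a finite set $\K\subset[0,\ell]^m$ lying on a closed polygon through $0$ of length at most $3m\ell$. For every $w\in\mathbb C^m$ with all $|w_j|\le\ell$ there are coefficients $a_k(w)$, polynomial in $w$, such that
\[
\sum_{k\in\K}|a_k(w)|\le e^{\lambda/8},\qquad
\Big|e^{w\cdot z}-\sum_{k\in\K}a_k(w)e^{ik\cdot z}\Big|\le e^{-\lambda}\quad\text{whenever all }|z_j|\le3.
\]
\end{lemma}

\begin{pf}
Let $B=2^{m+1}$. Let $q=2^h$ be the largest power of two with $(8B^2)^{mq}\le e^{\lambda/8}$, so that $q\ge c_m\lambda$ for some $c_m>0$. Define
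\[
E=\Big\{\sum_{l=1}^he_lB^{-l}:e_l\in\{0,1\}\Big\},\qquad \K=\ell E^m.
\]
Visit $E^m$ in the lexicographic order of the digit vectors in $\{0,1\}^m$. Fewer than $2^{ml}$ consecutive pairs first differ at digit $l$, and each such step has length at most $2mB^{-l}$. The steps sum to at most $2m$, and the return to $0$ costs at most $m$.

A given node $v\in E$ first differs at digit $l$ from $q2^{-l}$ other nodes, each at distance at least $B^{-l}/2$. Hence
\[
\prod_{v'\ne v}|v-v'|\ge\prod_{l\ge1}(2B^l)^{-q2^{-l}}=(2B^2)^{-q}.
\]
On the closed unit disc, the moduli of the Lagrange polynomials of $E$ therefore sum to at most $q2^q(2B^2)^q\le(8B^2)^q$.

Interpolate $v\mapsto e^{i\ell vz_j}$ on $E$ and evaluate at $v=w_j/(i\ell)$. By the Hermite--Genocchi formula, the error is at most
\[
2^q(3\ell)^qe^{3\ell}/q!\le(6e\ell/q)^qe^{3\ell}.
\]
Multiply the $m$ interpolants. The coefficients satisfy the stated bound. If $6e\ell\le q$, the total error is at most $m2^m(6e^{1+3m}\ell/q)^q$. Since $\ell/q\le\mu/c_m$ and $q\ge c_m\lambda$, this is at most $e^{-\lambda}$ when $\mu$ is small enough.
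\end{pf}

Errors will be measured in one of two families of norms.

\emph{Analytic norms.} For $1\le\rho\le2$, let $R_\rho=\{z\in\mathbb C:|\re z|+2|\im z|\le\rho\}$. For holomorphic $h$, let $\|h\|_\rho$ be its supremum on $R_\rho^m$.

\emph{Gevrey norms.} For $\gamma>1$ and $0<\rho\le1$, let
\[
\|h\|_\rho=\inf\Big\{\sum_k\|c_k\|e^{\rho|k|^{1/\gamma}}:\ h(x)=\sum_kc_ke^{ik\cdot x}\text{ on }Q\Big\},
\]
where each sum runs over a countable subset of $\R^m$.

Both definitions apply to scalar, vector and matrix functions, with the Euclidean and operator norms on the values. Both norms increase with $\rho$, dominate the supremum on $Q$, and are invariant under conjugation. They are submultiplicative and define Banach algebras; in the Gevrey case this follows from the subadditivity of $|k|^{1/\gamma}$. In particular,
\begin{equation}\label{prod}
\Big\|\prod_le^{Y_l}-I-\sum_lY_l\Big\|_\rho\le S^2\qquad\text{if }S=\sum_l\|Y_l\|_\rho\le1,
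\end{equation}
in any order of the factors, and the same holds for $\prod_l(I+Y_l)$.

The second tool turns a first-order construction into one of arbitrary accuracy, with no loss in the order of the length.

\begin{lemma}\label{l:iter}
Consider either family of norms on an interval $[\bar\rho/2,\bar\rho]$. Let $\varphi$ be real and a limit of polynomials in $\|\cdot\|_{\bar\rho}$. Suppose that there are $\tau\in(0,1/4]$ and $s,P\ge1$ with the following property:
\begin{quote}
For large $\lambda$, $\delta=e^{-\lambda}$, $\Delta\ge\lambda^{-1/2}$, $\bar\rho/2+\Delta\le\rho\le\bar\rho$, and every real $F$ with $\|F\|_\rho\le\delta$, some qubit circuit $V$ of length at most $C\lambda^s\Delta^{-P}$ satisfies $\|V-I+iF\sy\|_{\rho-\Delta}\le\delta^{1+2\tau}$.
\end{quote}
Then for every $\Lambda\ge1$ there is a qubit circuit $W$ of length at most $C\Lambda^s$ with $\|W-e^{-i\varphi\sy}\|_{3\bar\rho/4}\le e^{-\Lambda}$.
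\end{lemma}

\begin{pf}
We begin with the qualitative argument of~\cite{LK,THW}, carried out in the norm $\|\cdot\|_{\bar\rho}$. Consider the $su(2)$-valued functions $Y$ such that $e^{tY}$ is a limit of circuits for every real $t$. By the Trotter and commutator product formulas, which hold in Banach algebras, they form a closed real Lie algebra. It contains $i\sigma_a$ and $ix_j\sigma_a$ for all Pauli matrices $\sigma_a$. Hence it contains all real polynomial multiples of $i\sigma_a$, and so $U=e^{-i\varphi\sy}$ is a limit of circuits. Fix a large $\lambda_0$ and a circuit $W_0$ with $\|UW_0^{-1}-I\|_{\bar\rho}\le e^{-\lambda_0}$, both independent of $\Lambda$.

Suppose that $Z=UW^{-1}$ satisfies $\|Z-I\|_\rho\le\delta$. Write $Z=z_0I+i\sum_aF_a\sigma_a$. The $F_a$ are real and have norm at most $\delta$. Since $\det Z=1$, we have $2(z_0-1)I=(Z-I)^2Z^{-1}$, so $\|z_0-1\|_\rho\le\delta^2$. Apply the hypothesis to each $F_a$, rotate the axes by constant gates, and multiply the three circuits. The product $V$ satisfies $\|V-Z\|_{\rho-\Delta}\le C\delta^{1+2\tau}$. Thus
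\[
\|U(VW)^{-1}-I\|_{\rho-\Delta}\le\delta^{1+\tau}.
\]

We make $J$ such corrections, with parameters
\begin{equation}\label{sched}
\lambda_j=(1+\tau)^j\lambda_0,\qquad \Delta_j=\Delta_*(\vartheta^j+\vartheta^{J-j}),
\end{equation}
where $\vartheta=(1+\tau)^{-1/(2P)}$ and $\Delta_*=\bar\rho(1-\vartheta)/8$. Then $\sum_{j<J}\Delta_j\le\bar\rho/4$, and $\Delta_j\ge\lambda_j^{-1/2}$ once $\lambda_0\ge\Delta_*^{-2}$. For every exponent $a\ge1$,
\begin{equation}\label{cost}
\sum_{j<J}\lambda_j^a\Delta_j^{-P}\le\Delta_*^{-P}\lambda_J^a\sum_{j<J}(1+\tau)^{-(J-j)/2}\le C\lambda_J^a.
\end{equation}
Take the least $J$ with $2\|U\|_{\bar\rho}e^{-\lambda_J}\le e^{-\Lambda}$. Then $\lambda_J\le C\Lambda$, and \eqref{cost} with $a=s$ bounds the length.
\end{pf}

\section{Proofs of the duration bounds}\label{s:proofs}
Put $\varphi=\frac12\arccos f$, and let $\ket{0},\ket{1}$ be unit eigenvectors of $M$ with eigenvalues $1,-1$. A constant gate takes the initial state to $\ket0$. The state
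\begin{equation}\label{target}
\ket{\psi_*}=e^{-i\varphi\sy}\ket0=\cos\varphi\ket0+\sin\varphi\ket1
\end{equation}
has output $\cos2\varphi=f$. By Lemma~\ref{l:sim}, Theorem~\ref{t:up} follows if we find a circuit of length at most $C(L^\gamma+L^s/d^2)$ whose output is within $\epsilon/2$ of $f$.

\subsection{The approximation of analytic functions}
Here $\gamma=s=1$, and two levels are enough. Analytic functions admit no compactly supported cutoffs, so we expand them by Cauchy's formula on the rhombi $R_\rho$.

\begin{lemma}\label{l:an}
The analytic norms satisfy the hypothesis of Lemma~\ref{l:iter} with $\bar\rho=2$, $s=1$, $P=m+2$ and $\tau=1/(8m+9)$.
\end{lemma}

\begin{pf}
Define $\eta=e^{-u}$ by $\delta=\eta^{m+9/8}$. Use Lemma~\ref{l:cantor} with $u$ in place of $\lambda$. Thus $\ell=\mu u$ and $e^{2m\ell}\le\eta^{-1/16}$. For large $\lambda$ we also have $\ell\Delta\ge1$ and $\Delta^{-2}\le Cu$. All $O$-terms refer to $\|\cdot\|_{\rho-\Delta}$.

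The \emph{components} of a holomorphic function $h$ are the real functions $(h+h^*)/2$ and $(h-h^*)/(2i)$. Call a real function $h$ \emph{available} if $\|h\|_{\rho-\Delta}\le1$ and some circuit of length at most $Cu\Delta^{-2}$ equals $I+i\eta h\sx+O(\eta^{3/2})$. The axis and its sign can be changed by constant conjugation.

\emph{Step 1: low frequencies.} Let $h(z)=\int e^{w\cdot z}\,d\xi(w)$, where $\xi$ is a complex measure on $\{|w_j|\le\ell\}$ of total variation at most $e^{-2m\ell}$. We claim that each component $h'$ of $h$ is available.

It has norm at most one. By Lemma~\ref{l:cantor},
\[
h'=\sum_{k\in\K\cup-\K}a_ke^{ik\cdot z}+O(\eta),\qquad\sum_k|a_k|\le\eta^{-1/8}.
\]
Set $Y_k=\eta\,(a_ke^{ik\cdot z}\ket1\!\bra0-\bar a_ke^{-ik\cdot z}\ket0\!\bra1)$. The norms of the $Y_k$ sum to at most $\eta^{7/8}e^{m\ell}\le\eta^{3/4}$. So \eqref{prod} gives $\prod_ke^{Y_k}=I-i\eta h'\sy+O(\eta^{3/2})$. Each $e^{Y_k}$ is a constant gate conjugated by $e^{-i(k\cdot z)\sz/2}$. Order the factors along the polygon through $\K$ and its reflection. Neighbouring conjugations then combine, and the length is at most $C\ell$.

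\emph{Step 2: one variable.} Put $c_*=1/\sqrt5$ and $\mathcal N=\{c_*(\pm1\pm2i)\}$, so that
\[
R_\rho=\{z:\re(\nu z)\le c_*\rho\text{ for all }\nu\in\mathcal N\}.
\]
Let $\nu\in\mathcal N$ and $0\le t\le5u/\Delta$. We claim that each component $g$ of $e^{t(\nu z-c_*\rho)}$ is available, where $z$ is any one coordinate.

We have $|g|\le1$ on $R_\rho$ and $|g(z)|\le e^{t|z|}$ everywhere. For real $|x|\ge\rho$ we have $|g(x)|\le e^{t(|x|-\rho)}$. Put $N=16u/\Delta^2$, so that $t\le N\Delta\le N$. With $\rho'=\rho-\Delta/2$, define
\[
\chi(z)=\sqrt{N/\pi}\int_{-\rho'}^{\rho'}e^{-N(z-v)^2}dv.
\]
If $z\in R_{\rho-\Delta}$ and $v$ is real with $|v|\ge\rho'$, then $|v-\re z|\ge\Delta/2+2|\im z|$. So $\re(z-v)^2\ge\frac34(v-\re z)^2$, and
\[
|1-\chi|\le2e^{-3N\Delta^2/16}\le\eta\quad\text{on }R_{\rho-\Delta}.
\]
Also $|\chi(x+iy)|\le\exp(Ny^2-N(|x|-\rho')_+^2)$. It follows that, for real $x$ and $|y|\le2$,
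\[
|g\chi(x)|\le e^{-N(|x|-\rho)_+^2},\qquad |g\chi(x+iy)|\le e^{N(|x|+6-(|x|-2)_+^2)}.
\]
Hence the periodic function $\sum_{l\in\mathbb Z}(g\chi)(z+4\pi l)$ is bounded by $2$ on $\R$, is bounded by $e^{CN}$ for $|\im z|\le2$, and is within $2\eta$ of $g$ on $R_{\rho-\Delta}$. Its Fourier term in $e^{ikz/2}$ is at most $e^{CN-|k|/2}$ for $|\im z|\le1$. Truncation at a degree $K\le CN$ gives a real trigonometric polynomial $\beta$ with
\[
|\beta|\le3\text{ on }\R,\qquad|\beta-g|\le3\eta\text{ on }R_{\rho-\Delta}.
\]

Apply Lemma~\ref{l:qsp} to $\eta\beta$, taking $\alpha$ zero-free with positive constant term. The circuit has length at most $CN$. It remains to control its diagonal off the real axis. The moduli of the Fourier coefficients of $\beta$ sum to at most $3(2K+1)\le Cu^2$. So those of $\log(1-\eta^2\beta^2)$ sum to at most $C\eta^2u^4$. The function $\log\alpha$ is the positive-frequency part of this series plus half its constant term. Therefore $|\alpha-1|\le C\eta^2u^4$ for $\im z\ge0$. The identity $\alpha\alpha^*=1-\eta^2\beta^2$ gives the same bound for $\alpha^*-1$ on the upper half of $R_{\rho-\Delta}$. Reflection gives both bounds on the lower half. This proves the claim.

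\emph{Step 3: products.} We use the identity
\[
VV'V^{-1}V'^{-1}-I=[V-I,V'-I]V^{-1}V'^{-1}.
\]
Suppose that $V=I+i\eta^lh\sx+O(\eta^{l+1/2})$ and $V'=I+i\eta h'\sy+O(\eta^{3/2})$, with $l\ge1$ and $h,h'=O(1)$. Their group commutator is then $I-2i\eta^{l+1}hh'\sz+O(\eta^{l+3/2})$. Given available functions $h_0,\dots,h_m$, taking $m$ commutators yields a circuit
\begin{equation}\label{comm}
I\pm i2^m\eta^{m+1}h_0\cdots h_m\sy+O(\eta^{m+3/2})
\end{equation}
of length at most $Cu\Delta^{-2}$, with either sign.

\emph{Step 4: expansion of $F$.} If $\zeta$ lies on the side $\re(\nu\zeta)=c_*\rho$ of $R_\rho$ and $z\in R_{\rho-\Delta}$, then
\[
\frac1{\zeta-z}=\nu\int_0^\infty e^{t\nu(z-\zeta)}dt
=\nu\sum_{l\ge0}e^{l\ell(\nu z-c_*\rho)}\int_0^\ell e^{v\nu z}\,e^{l\ell(c_*\rho-\nu\zeta)-v\nu\zeta}\,dv.
\]
The last exponential has modulus $e^{-vc_*\rho}$. Inserting this into Cauchy's formula in each variable gives
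\[
F(z)=\delta\sum_{\nu\in\mathcal N^m}\ \sum_{l_1,\dots,l_m\ge0}h_{\nu,l}(z)\prod_{j=1}^me^{l_j\ell(\nu_jz_j-c_*\rho)}.
\]
Here each $h_{\nu,l}$ is an integral as in Step~1, with total variation at most $C$. On $R_{\rho-\Delta}^m$, the summand is at most $C\eta^{-1/16}\exp(-c_*\ell\Delta\sum_jl_j)$. Keeping only the indices $l_j\le2u/(c_*\ell\Delta)$ therefore changes $F$ by at most $\delta\eta$. At most $C\Delta^{-m}$ terms remain, and their one-variable factors are covered by Step~2.

Write $\delta h_{\nu,l}=2^m\eta^{m+1}\cdot2^{-m}\eta^{1/8}h_{\nu,l}$. The measure of $2^{-m}\eta^{1/8}h_{\nu,l}$ has total variation at most $\eta^{1/16}\le e^{-2m\ell}$, so Step~1 applies to it. Since $F$ is real, we may split every factor into components and keep the real part of the sum. Up to $\delta\eta$, this writes $F$ as a sum of at most $C\Delta^{-m}$ terms $\pm2^m\eta^{m+1}h_0\cdots h_m$ with available factors.

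The product of the corresponding circuits \eqref{comm} has length at most $C\lambda\Delta^{-m-2}$. It differs from $I-iF\sy$ by at most
\[
C\Delta^{-m}\eta^{m+3/2}+C\Delta^{-2m}\eta^{2m+2}+\delta\eta\le\eta^{m+11/8}=\delta^{1+2\tau}.
\]
\end{pf}

\noindent{\bf Proof of Theorem~\ref{t:up} for $\gamma=1$:}
Call a set $S$ \emph{good} if, for each real $t$, the map $e^{it\varphi\sy}$ can be approximated on $S$ within $e^{-\Lambda}$ by qubit circuits of length $O(\Lambda)$. Every point of $\X$ is the centre of a good cube. Indeed, after translating and rescaling, $\varphi$ is holomorphic for $|z_j|<3$, so Lemmas~\ref{l:iter} and~\ref{l:an} apply.

We claim that a bounded set $S$ is good if, for some $j$, $a$ and $h>0$, both
\[
S_1=S\cap\{x_j\le a+h\}\quad\text{and}\quad S_2=S\cap\{x_j\ge a-h\}
\]
are good. Choose $\omega>0$ with $\omega|x_j-a|\le1$ on $S$. Let $\beta(x_j)$ be the probability of a majority of heads in $K$ tosses of a coin with head probability $(1+\sin\omega(x_j-a))/2$. By Hoeffding's inequality, for some $K=O(\Lambda)$ we have $\beta\le e^{-2\Lambda}$ on $S\setminus S_2$ and $\beta\ge1-e^{-2\Lambda}$ on $S\setminus S_1$.

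Let $G$ be the circuit given by Lemma~\ref{l:qsp}. Up to $O(e^{-\Lambda})$, it is diagonal on $S\setminus S_2$ and equals $i\sx$ on $S\setminus S_1$. To the same accuracy, the circuit $B=Ge^{i\pi\sz/4}G^{-1}e^{-i\pi\sz/4}$ equals $I$ on the first set and $Z=-i\sz$ on the second.

Let $A_1,A_2$ approximate $A=e^{it\varphi\sy/2}$ on $S_1,S_2$, and form
\[
W=A_2BA_2^{-1}A_1B^{-1}ZA_1^{-1}Z^{-1}.
\]
Since $ZA^{-1}Z^{-1}=A$, this word equals $A^2$ in each of three cases: when $B=I$ and $A_1=A$; when $B=Z$ and $A_2=A$; and when $A_1=A_2=A$. At every point of $S$, one of these cases holds up to $O(e^{-\Lambda})$. All factors are unitary, so the errors add. This proves the claim.

By compactness, there is $h>0$ such that every subset of $\X$ lying in a cube of side $8h$ is good. Enclose $\X$ in a box. Any side of length $b>8h$ can be split into two overlapping sides of length $b/2+h\le5b/8$. After finitely many splittings, the claim shows that $\X$ is good. Taking $t=-1$ in the definition and using \eqref{target} finishes the proof.\hfill$\square$

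\subsection{The effect of the number of qubits}
Now let $\gamma>1$. Rescale so that $\X\subset Q$. We use the following standard facts~\cite{Rodino}. Gevrey classes are closed under products and under composition with analytic functions. They contain cutoff functions when the order exceeds one. A periodic function of order $\gamma$ has Fourier coefficients bounded by $Ce^{-c|k|^{1/\gamma}}$, with constants depending only on its derivative bounds and period.

After multiplication by a cutoff, $f$ is Gevrey on $\R^m$ with $|f|<1$. Cutting off again and expanding in Fourier series, we find $\bar\rho\in(0,1]$ such that $\varphi$ and $1/\sin2\varphi$ have finite norm $\|\cdot\|_{\bar\rho}$. Using a cutoff of order strictly between $1$ and $\gamma$, supported in $(-2,2)^m$, we also get
\begin{equation}\label{embed}
\|h\|_\rho\le C\sup_{|z_j|\le3}|h(z)|\qquad\text{for entire }h\text{ and }\rho\le1.
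\end{equation}
In particular, the coordinates have finite norm. The power series of $e^{ik\cdot x}$ therefore converges in norm, and polynomials are dense.

Let $r$ be a power of two with $2r\le d$. Choose orthonormal vectors $\ket{0,a},\ket{1,b}$, $1\le a,b\le r$, such that
\[
\ket0=r^{-1/2}\sum_a\ket{0,a},\qquad\ket1=r^{-1/2}\sum_b\ket{1,b}.
\]
The next lemma distributes the frequencies over the $r^2$ transitions between these vectors.

\begin{lemma}\label{l:wide}
Let $\lambda$ be large, $\delta=e^{-\lambda}$ and $0<\Delta<\rho\le1$. One can assign to each $k\in\R^m$ a transition $E_k=\ket{1,b_k}\!\bra{0,a_k}$ with the following property. If $\sum_k|c_k|e^{\rho|k|^{1/\gamma}}\le2\delta$ and
\[
Y=\sum_k\big(c_ke^{ik\cdot x}E_k-\bar c_ke^{-ik\cdot x}E_k^\dagger\big),
\]
then some circuit $V$ of length at most $C\Delta^{-m\gamma}(\lambda^\gamma+\lambda^s/r^2)$ satisfies $\|V-I-Y\|_{\rho-\Delta}\le\delta^{3/2}$. The constants do not depend on $r$ or $d$.
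\end{lemma}

\begin{pf}
Take $\ell=\mu\lambda$ and $\K$ from Lemma~\ref{l:cantor}. Let $N$ be the least power of two with $N\ell\ge(\lambda/\Delta)^\gamma$, so that $N\ell\le2(\lambda/\Delta)^\gamma$. Divide $[-N\ell,N\ell)^m$ into the cells $\ell\nu+[0,\ell)^m$, $\nu\in\{-N,\dots,N-1\}^m$.

List the binary digits of all coordinates of $\nu+(N,\dots,N)$ in decreasing significance. Let the first $\log_2r$ digits determine a label $a$, and the next $\log_2r$ a label $b$, stopping if the digits run out. This gives a decomposition
\begin{equation}\label{split}
\nu=u_a+v_b+t,\qquad |u_a|,|v_b|,|t|\le2N.
\end{equation}
The vector $t$ collects the remaining digits and the shift $-(N,\dots,N)$. It ranges over one lattice box with $\max\{1,(2N)^m/r^2\}$ points. Unused labels are given the zero vector. Assign the transition $(a,b)$ to all frequencies in cell $\nu$, and any fixed transition to frequencies outside the cells.

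\emph{Error.} Frequencies outside the cells have $\Delta|k|^{1/\gamma}\ge\lambda$. Dropping them costs at most $4\delta^2$ in $\|\cdot\|_{\rho-\Delta}$. For $k$ in cell $\nu$, replace $e^{i(k-\ell\nu)\cdot x}$ by its interpolant from Lemma~\ref{l:cantor}. Moving a frequency by at most $\ell$ changes its weight by a factor of at most $e^\ell\le\delta^{-1/16}$. By \eqref{embed}, the replacements cost at most $C\delta^{2-1/16}$ in total.

We are left with a finite sum of terms
\[
Y_{\nu,k'}=c_{\nu,k'}e^{i(\ell\nu+k')\cdot x}\ket{1,b}\!\bra{0,a}-\text{h.c.},\qquad k'\in\K,
\]
whose norms sum to at most $4\delta^{1-1/8-1/16}$. Let $V=\prod e^{Y_{\nu,k'}}$. By \eqref{prod}, the further error is at most $16\delta^{13/8}$. For large $\lambda$, the three errors total at most $\delta^{3/2}$.

\emph{Length.} Let $\Phi_{t,k'}$ be the diagonal unitary with
\[
\ket{0,a}\mapsto e^{-i\ell u_a\cdot x}\ket{0,a},\qquad
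\ket{1,b}\mapsto e^{i(\ell v_b+\ell t+k')\cdot x}\ket{1,b},
\]
acting as the identity on the other levels. By \eqref{split}, $e^{Y_{\nu,k'}}$ is a constant gate conjugated by $\Phi_{t,k'}$. The same $\Phi_{t,k'}$ serves all pairs $(a,b)$ at once. Global phases cancel in conjugation, so we may make its generators traceless, which at most doubles their norms.

Order the factors so that $t$ runs through its box by unit steps and, for each $t$, $k'$ runs along the polygon through $\K$. The first and last diagonal gates have length at most $CN\ell$. The changes in between cost at most $C\ell$ for each $t$. The total is at most
\[
C(N\ell+\ell N^m/r^2)\le C\Delta^{-m\gamma}(\lambda^\gamma+\lambda^{m\gamma-m+1}/r^2),
\]
and $m\gamma-m+1=s$.
\end{pf}

These circuits leak amplitude out of the span of $\ket0$ and $\ket1$. We leave the leakage in place and correct only the scalar output. This is what preserves the factor $r^{-2}$.

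\medskip
\noindent{\bf Proof of Theorem~\ref{t:up} for $\gamma>1$:}
With $r=1$, Lemma~\ref{l:wide} gives the hypothesis of Lemma~\ref{l:iter} for the Gevrey norms, with $\tau=1/4$ and $P=m\gamma$. Here we use $s\ge\gamma$.

Now let $r$ be the largest power of two with $r\le\min\{d/2,L^s\}$. Put $\lambda_0=C_0(1+\log r)$, where $C_0$ is a large constant. Use the schedule \eqref{sched} with this $\lambda_0$ and these $\tau,P$, and with the least $J$ such that $\lambda_J\ge L+1$. Write $\delta_j=e^{-\lambda_j}$, $\rho_0=3\bar\rho/4$ and $\rho_{j+1}=\rho_j-\Delta_j$.

Lemma~\ref{l:iter} prepares a state $\psi_0(x)$ with $\|\psi_0-\psi_*\|_{\rho_0}\le\delta_0^2$, at length $C\lambda_0^s\le C'L$. We construct states $\psi_{j+1}=V_j\psi_j$ whose residuals $F_j=f-\bra{\psi_j}M\ket{\psi_j}$ satisfy
\begin{equation}\label{induct}
\|F_j\|_{\rho_j}\le\delta_j^{9/8},\qquad\|V_j-I\|_{\rho_{j+1}}\le3\delta_j.
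\end{equation}
The first inequality holds for $j=0$. Suppose that $\psi_j$ has been constructed. The bounds on the earlier circuits give $\|\psi_j-\psi_*\|_{\rho_j}\le C\delta_0$, with $C$ independent of $j$, $r$ and $C_0$.

Take the transitions $E_k$ of Lemma~\ref{l:wide} for $(\lambda_j,\Delta_j,\rho_j)$, and put $G_k=\bra{\psi_j}[M,E_k]\ket{\psi_j}$. At the state $\psi_*$, every transition has the same response:
\[
G_*:=\bra{\psi_*}[M,E_k]\ket{\psi_*}=-\frac{\sin2\varphi}{r}.
\]
Hence $\|G_k/G_*-1\|_{\rho_j}\le Cr\delta_0\le1/4$ for all $k$, provided that $C_0$ is large.

It follows that every $h$ of finite norm can be written as
\begin{equation}\label{solve}
h=\sum_kc_ke^{ik\cdot x}\,G_k/G_*,\qquad\sum_k|c_k|e^{\rho_j|k|^{1/\gamma}}\le4\|h\|_{\rho_j}.
\end{equation}
To see this, expand $h$ in exponentials with weighted coefficient sum at most $2\|h\|_{\rho_j}$. Inserting the factors $G_k/G_*$ leaves a remainder of norm at most $\|h\|_{\rho_j}/2$. Repeat with the remainder and sum the geometric series.

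Apply \eqref{solve} to $h=F_j/(2G_*)$. The weighted coefficient sum is at most $Cr\delta_j^{9/8}\le\delta_j$, again because $C_0$ is large. The associated $Y$ has norm at most $2\delta_j$, and
\[
\bra{\psi_j}[M,Y]\ket{\psi_j}=2\re\sum_kc_ke^{ik\cdot x}G_k=F_j.
\]
Let $V_j$ be the circuit of Lemma~\ref{l:wide}. It satisfies the second inequality of \eqref{induct}. Since $Y^\dagger=-Y$, we have $V_j^\dagger MV_j=M+[M,Y]+O(\delta_j^{3/2})$ in $\|\cdot\|_{\rho_{j+1}}$. Therefore
\[
\|F_{j+1}\|_{\rho_{j+1}}\le C\delta_j^{3/2}\le\delta_j^{45/32}=\delta_{j+1}^{9/8},
\]
which completes the induction.

At the end, $|F_J|\le\epsilon/2$ on $Q$. If $J\ge1$ then $\lambda_J\le\frac54(L+1)$. By \eqref{cost} with $a=\gamma$ and $a=s$, the total length is at most $C(L^\gamma+L^s/r^2)$. Either $r>d/4$ or $r>L^s/2$, and in both cases \eqref{upper} follows.\hfill$\square$

\subsection{Optimality and the comparison with gate-based models}
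\noindent{\bf Proof of Theorem~\ref{t:low}:}
Let the $\xi_k$ be independent and uniform on $[-1,1]$, and set
\[
f(x)=a\sum_{k\in\{1,2,\dots\}^m}\xi_k\,e^{-|k|^{1/\gamma}}\cos(\pi k\cdot x).
\]
Choose $a>0$ so that always $|f|\le1/2$. Every such $f$ has Gevrey order $\gamma$.

Let $L$ be a large integer and $\epsilon=e^{-L}$. The cosines are orthogonal on $Q$. So if $f$ is within $3\epsilon$ of a fixed continuous function, each $\xi_k$ lies in a fixed interval of length $12\epsilon e^{|k|^{1/\gamma}}/a$. For $|k|\le(L/2)^\gamma$, this has probability at most $e^{-L/4}$. Hence, for some $c_0>0$, every uniform ball of radius $3\epsilon$ has probability at most $\exp(-2c_0L^{m\gamma+1})$.

Call a family of functions \emph{small} if it is covered by $\exp(c_0L^{m\gamma+1})$ balls of radius $2\epsilon$. We show that three kinds of families are small, for suitable constants $c_1,c_2,c_3\in(0,1)$. We use the fact that a ball of radius $R$ in a real normed space of dimension $D$ has an $\eta$-net of size at most $(1+2R/\eta)^D$.

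\emph{(i) Outputs of pulse-based models of any dimension with $T\le c_1L^\gamma$.}
Let $U(x)$ be the propagator. For $x\in Q$ and real $t$, the Dyson expansion gives
\begin{equation}\label{deriv}
\|\partial_t^NU(tx)\|\le(mT)^N.
\end{equation}
By Leibniz's rule, the output is within $(2mT)^N/N!\le(2emT/N)^N$ of its Taylor polynomial of degree less than $N$. Take $N=\lceil bL^\gamma\rceil$. The polynomials of this degree that are bounded by $2$ on $Q$ have an $\epsilon$-net of logarithmic size at most $2LN^m$. This is at most $c_0L^{m\gamma+1}$ if $b>0$ is small. Given $b$, the Taylor remainder is at most $(2emc_1/b)^{bL}\le\epsilon$ if $c_1$ is small.

\emph{(ii) Outputs of pulse-based models of dimension $d$ with $T\le BL$, where $B=\lfloor c_2L^{s-1}/d^2\rfloor\ge1$.}
Split the evolution into $B$ blocks of duration at most $L$. Each block propagator is entire in $x$. For $|z_j|\le2$, the anti-Hermitian part of the Hamiltonian has norm at most $2m$, whatever the controls are. So the block has norm at most $e^{2mL}$ there.

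By Cauchy's estimate, each block is within $\epsilon^3$ on $Q$ of a matrix polynomial of degree at most $CL$. These polynomials form a space of real dimension at most $Cd^2L^m$. Take $\epsilon^3$-nets for the blocks, the initial state and $M$. The resulting output error is at most $CB\epsilon^3\le2\epsilon$. The logarithm of the number of choices is at most $CBd^2L^{m+1}\le Cc_2L^{m\gamma+1}$. So the family is small if $c_2$ is small.

\emph{(iii) Outputs of gate-based models as in (b), of dimension $d$, with at most $B=\lfloor c_3L^{m\gamma}/d^2\rfloor\ge1$ layers.}
Take $\epsilon^3$-nets for the constant gates, the $A_{lj}$, the initial state and $M$. The output error is again at most $CB\epsilon^3$. The logarithm of the number of choices is at most $CBd^2L\le Cc_3L^{m\gamma+1}$. So the family is small if $c_3$ is small.

For each $L$ there are at most $3L^{m\gamma}$ families in (i)--(iii). The probability that $f$ is within $\epsilon$ of a member of one of them is at most $3L^{m\gamma}\exp(-c_0L^{m\gamma+1})$. This is summable in $L$. By the Borel--Cantelli lemma, we can fix $f$ for which this happens for only finitely many integers $L$.

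For this $f$ and large $L$, (i) gives $T(f,\epsilon)\ge c_1L^\gamma$. If $B\ge1$ in (ii), then also $T(f,\epsilon)\ge BL\ge c_2L^s/(2d^2)$. Otherwise $c_2L^s/d^2<L\le L^\gamma$, and (i) already gives a bound of this order. This proves (a).

Part (b) follows from (iii). When $B=0$ there, at least one layer is still needed, because (i) contains the constant outputs. For non-integer $L$, apply the result to $\lfloor L\rfloor$.\hfill$\square$

\begin{remark}\label{r:motzkin}\rm
Theorem~\ref{t:up} can fail when $f$ touches an extreme eigenvalue, even for polynomial $f$. The Motzkin form
\[
p=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2
\]
is nonnegative, but it lies outside the closed cone of sums of squares of real polynomials of degree at most three~\cite{Reznick}. Take $f=1-p/3$ on $Q$. Suppose that, along a sequence $\epsilon\to0$, it is approximated within $\epsilon$ in time $T\le\epsilon^{-1/30}$.

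The vector $v(x)=(I-M)^{1/2}\ket{\psi(T;x)}$ satisfies $\|v\|^2=p/3+O(\epsilon)$. Let $q$ be its cubic Taylor polynomial at $0$, and put $h=\epsilon^{1/7}$. By \eqref{deriv}, $h^{-3}\|v(hx)-q(hx)\|\le ChT^4\to0$ on $Q$. Also $\epsilon/h^6\to0$. Hence $\|h^{-3}q(hx)\|^2\to p(x)/3$ uniformly, which is impossible. So $T(f,\epsilon)\ge\epsilon^{-1/30}$ for all small $\epsilon$.
\end{remark}

\section{Concluding remarks}\label{s:end}
We have strengthened the universal approximation theorem for pulse-based QNNs to a bound on the pulse duration. For Pauli encodings, the worst-case order is $L^\gamma+4^{-n}L^{1+m(\gamma-1)}$, uniformly in the number of qubits. The first term is the time needed to build up the bandwidth of the target, and no number of qubits reduces it. The second is the time needed to write the target's coefficients into the dynamics, and this work can be shared among all transitions of the register.

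Some limits should be kept in mind. The upper bound uses unrestricted amplitudes and switching rates, which make constant gates arbitrarily fast. The lower bound also holds for bounded controls, but we do not prove that it is attained by them. The comparison with gate-based models counts layers, so it is a comparison of times only when each layer takes a fixed minimum time. Our constants depend on $m$, and we make no claim that training finds the pulses constructed here. Natural next questions are the exact trade-off under an amplitude bound, for targets of finite smoothness, and under the dynamical symmetries proposed in~\cite{TWW}.

\begin{thebibliography}{99}
\bibitem{reupload} A. P\'erez-Salinas, A. Cervera-Lierta, E. Gil-Fuster and J. I. Latorre, Data re-uploading for a universal quantum classifier, Quantum 4, 226 (2020).
\bibitem{THW} H.-X. Tao, J. Hu and R.-B. Wu, Unleashing the expressive power of pulse-based quantum neural networks, arXiv:2402.02880.
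\bibitem{LK} J.-S. Li and N. Khaneja, Control of inhomogeneous quantum ensembles, Phys. Rev. A 73, 030302 (2006).
\bibitem{ZL} J.-S. Li and W. Zhang, Ensemble control on Lie groups, arXiv:2008.03243.
\bibitem{BCR} K. Beauchard, J.-M. Coron and P. Rouchon, Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations, arXiv:0903.2720.
\bibitem{TW} H.-X. Tao and R.-B. Wu, On the role of controllability in pulse-based quantum machine learning models, arXiv:2405.09135.
\bibitem{TWW} H.-X. Tao, X. Wang and R.-B. Wu, On the design of expressive and trainable pulse-based quantum machine learning models, arXiv:2508.05559.
\bibitem{Yu22} Z. Yu, H. Yao, M. Li and X. Wang, Power and limitations of single-qubit native quantum neural networks, NeurIPS (2022).
\bibitem{Yu24} Z. Yu, Q. Chen, Y. Jiao, Y. Li, X. Lu, X. Wang and J. Z. Yang, Non-asymptotic approximation error bounds of parameterized quantum circuits, NeurIPS (2024).
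\bibitem{Senge} S. Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141, Section 10.30.2.
\bibitem{LP} A. Y. Liu and L. Pira, The cost of removing tunability in quantum data re-uploading, arXiv:2606.25598.
\bibitem{Jing} M. Jing, X. Wang, Z. Yu and L. Zhang, Multivariate quantum signal processing with optimal query complexity, arXiv:2610.03393.
\bibitem{Low} G. H. Low, Multivariate quantum signal processing, arXiv:2610.01125.
\bibitem{Pauly} J. Pauly, D. Nishimura and A. Macovski, A k-space analysis of small-tip-angle excitation, J. Magn. Reson. 81, 43 (1989).
\bibitem{DF} K. Diederich and J. E. Forn\ae ss, A smooth curve in $\mathbb C^2$ which is not a pluripolar set, Duke Math. J. 49, 931 (1982).
\bibitem{DN} C. M. Dawson and M. A. Nielsen, The Solovay--Kitaev algorithm, Quantum Inf. Comput. 6, 81 (2006).
\bibitem{Rossi} Z. M. Rossi, A Solovay--Kitaev theorem for quantum signal processing, arXiv:2505.05468.
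\bibitem{Moser} J. Moser, A rapidly convergent iteration method and non-linear partial differential equations I, Ann. Scuola Norm. Sup. Pisa 20, 265 (1966).
\bibitem{PS} M. S. Paterson and L. J. Stockmeyer, On the number of nonscalar multiplications necessary to evaluate polynomials, SIAM J. Comput. 2, 60 (1973).
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov, $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces, Uspekhi Mat. Nauk 14(2), 3 (1959).
\bibitem{WRJB} P. Wocjan, M. R\"otteler, D. Janzing and T. Beth, Universal simulation of Hamiltonians using a finite set of control operations, Quantum Inf. Comput. 2, 133 (2002).
\bibitem{Haah} J. Haah, Product decomposition of periodic functions in quantum signal processing, Quantum 3, 190 (2019).
\bibitem{Rodino} L. Rodino, \emph{Linear Partial Differential Operators in Gevrey Spaces}, World Scientific (1993).
\bibitem{Reznick} B. Reznick, Some concrete aspects of Hilbert's 17th problem, Contemp. Math. 253, 251 (2000).
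\end{thebibliography}
\end{document}
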